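\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsthm,amsmath,times}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\sect}[1]{\begin{center}\bf #1\end{center}}
\newcommand{\subsect}[1]{\medskip\noindent{\bf #1}\par\smallskip}

\begin{document}

\begin{center}
{\Large\bf Non-approximate Subset Selection for Many Responsors\\ at the Square Root of the Cost of Exhaustive Search}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract}

Non-approximate subset selection asks, for each of $m$ responsors, for the $k$ out of $n$ predictors with the smallest residual. The formula of conditional uncorrelation makes each candidate subset cheap, but every responsor must still be tested against about $n^k$ subsets. We show that most of this work can be shared. For fixed $k$ and $\varepsilon>0$, we give a method that returns an exactly best subset for every responsor on every input. Suppose that the responsors follow sparse linear models with Gaussian noise, and that the dimension $d$ and the signal-to-noise ratios are at most polynomial in $n$. Then the expected cost is $O((d+n^{\lceil k/2\rceil})n^{\varepsilon})$ per responsor, plus a polynomial in $n$ that is paid once. The predictors are arbitrary, and no minimum signal strength is needed. The proof rests on a geometric fact: once a constant number of directions are held fixed, the best subset is stable under perturbations almost as large as the noise level.

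\medskip
{\bf Key words}: subset selection, non-approximate method, conditional uncorrelation, multiple responsors, Gaussian measure, matrix multiplication.

\sect{1. \quad INTRODUCTION}

The search through all possible regressions is among the oldest tasks of statistical computing. By the 1970s, updating formulas had made each regression in the search very cheap \cite{Fur}, and branch and bound allowed many of them to be skipped \cite{FW}. Mixed integer optimization now solves much larger instances \cite{BKM}. However, the problem is NP-hard \cite{Nat}, and for general predictors these methods are not known to lower the exponent of exhaustive search.

Let $x_1,\dots,x_n\in\mathbb R^d$ be predictors and $y_1,\dots,y_m\in\mathbb R^d$ be responsors (response vectors). A set $S$ of $k$ predictors is a \emph{best subset} for $y$ if it minimizes the mean square error of the regression of $y$ on $S$ and the constant vector ${\bf 1}$. Wang et al.\ \cite{Wang} expressed this error, relative to the variance of $y$, as the squared conditional uncorrelation
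\begin{equation}
\omega^2(y\,|\,S)=\det{\bf R}_{S,y}\,/\,\det{\bf R}_S ,
\end{equation}
where ${\bf R}$ denotes a correlation matrix. They separated its computation into a part common to all responsors and a part repeated for each. For fixed $k$, the repeated part costs $\Theta(n^k)$ per responsor. The natural question is how much of it is necessary.

Earlier reductions of the exponent mostly concern approximate selection. Har-Peled, Indyk and Mahabadi \cite{HIM} approximate the residual within $1+\varepsilon$ using about $n^{k-1}$ nearest neighbor queries per responsor. Magen's data structure \cite{Mag} gives much faster approximate queries with quasi-polynomial space. Cardinal and Ooms \cite{CO} obtain the exponent $k-1$ in fixed dimension, approximately in general and exactly for hyperplanes. Such approximations need not identify the best subset. For a pure noise responsor, for example, all subsets have the same error up to a factor $1+O(k\log n/d)$ when $d$ is large. In the other direction, Gupte and Vaikuntanathan \cite{GV} derived a worst-case lower bound for one responsor from the weighted clique hypothesis, which has since been refuted \cite{AV}.

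We study the usual regression model
\begin{equation}\label{model}
y_j=\mu_j+\sigma_jz_j,\qquad z_j\sim N(0,I_d),\qquad j=1,\dots,m,
\end{equation}
with unknown $\mu_j$ and $\sigma_j>0$. The noise vectors of different responsors may be dependent. For a constant $c$ and a number $B\in[1,n]$ we assume
\begin{equation}\label{assume}
d\le n^c,\qquad \|\mu_j\|\le n^c\sigma_j,\qquad
\min_{|S|=k}{\rm dist}\big(\mu_j,\ {\rm span}({\bf 1},x_a:a\in S)\big)\le B\sigma_j .
\end{equation}
Every linear model with at most $k$ active predictors satisfies the last condition with $B=1$. As in \cite{Wang}, we count operations on real numbers; here these are $+,-,\times,\div$, square roots and comparisons.

\begin{theorem}\label{main}
Fix integers $k\ge2$, $c\ge1$ and a number $0<\varepsilon\le1$, and put $\bar k=\lceil k/2\rceil$. There are a constant $C$ and a randomized algorithm which, given the data and $B$, always returns a best subset for every responsor. For arbitrary predictors, under (\ref{model}) and (\ref{assume}), its expected number of operations is
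\[
O\Big(n^C+m\,n^{\varepsilon}\big(d+B^{\bar k+1}n^{\bar k}\big)\Big).
\]
\end{theorem}

Thus, for sparse linear models and $m\ge n^C$, the exponent per responsor drops from $k$ to $\lceil k/2\rceil+\varepsilon$. To our knowledge, no earlier non-approximate method saves a constant fraction of the exponent without restricting the predictors or the dimension.

The method evaluates sums of Chebyshev polynomials of the conditional uncorrelations by rectangular matrix multiplication. This combination is known from correlation detection and nearest neighbor search \cite{Val,ACW}, and the evaluation of polynomials by matrix products is older \cite{NZ}. We also use random sampling in the manner of Clarkson \cite{Cla}. The difficulty is exactness. A polynomial of small degree cannot separate nearly tied subsets, and collinear predictors create very many of them. We show that conditioning on a bounded number of well chosen predictors resolves all the near ties. Section 2 proves the underlying geometric statement, Section 3 gives the method, and Section 4 bounds its cost.

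\sect{2. \quad STABILITY OF THE BEST SUBSET}

We center all vectors, work in the orthogonal complement of ${\bf 1}$, and scale the nonzero predictors to unit length. For a set $J$ of predictors, let $V_J$ be their span, $P_J$ the orthogonal projection onto it, $\Pi_J=I-P_J$, and $Q_J(v)=\|P_Jv\|^2$. We abbreviate $Q_J(y)$ to $Q_J$. If $\|y\|=1$, then $\rho_a=\langle x_a,y\rangle$ is Pearson's correlation coefficient and
\begin{equation}\label{quad}
Q_S=1-\omega^2(y\,|\,S)=\rho_S^T{\bf R}_S^{+}\rho_S .
\end{equation}
The pseudo-inverse extends the formula to dependent predictors.

Let $\cS$ contain one $k$-subset $S$ for each distinct space $V_S$. Put $N=|\cS|\le n^k$ and $Q^*=\max_{S\in\cS}Q_S$. The Frobenius norm is $\|\cdot\|_F$. We fix
\[
\gamma=\varepsilon/(2\bar k+6),\qquad \zeta=n^{-6k-2c-1}.
\]
Implied constants depend only on $k,c,\varepsilon$, and $n$ is taken sufficiently large.

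The standard way to exploit noise is to bound the gap between the best and second best solutions \cite{BV}, or the Gaussian measure near the boundary of a polyhedron \cite{Naz}. We need failure probability $n^{-k}$, and at that level even one half-space leaves a margin of only about $n^{-k}$. The next lemma recovers a large margin by giving up a few directions. Its proof uses a rescaling step of the kind found in \cite{DV}.

Let $\Gamma$ be the standard Gaussian measure and $q>1$. Let $\cC$ be a polyhedral cone and $\ell$ a linear form of norm at most $1$ that is nonnegative on $\cC$. Call $v\in\cC$ \emph{$D$-deep} if there is a subspace $W$ with $\dim W\le D$ such that
\[
v+h\in\cC\quad\text{for all }h\perp W\text{ with }\|h\|\le q^{-4}\ell(v).
\]
Let $\cB_D(\cC,\ell)$ be the set of all other points of $\cC$. It is semialgebraic, hence measurable.

\begin{lemma}\label{cone}
Fix $A\ge1$ and an integer $D\ge0$, and put $\alpha=1/(4A)$. Let $q$ be sufficiently large in terms of $A$ and $D$. In any dimension, if $\cC$ is defined by at most $q^A-D$ homogeneous linear inequalities, then
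\[
\Gamma(\cB_D(\cC,\ell))\le q^{-\alpha D/2}\,\Gamma(\cC)^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
We use induction on $D$. If $D=0$ or $\Gamma(\cC)\le q^{-D/2}$, the claim follows from $\cB_D\subseteq\cC$. Assume that neither holds. Write $\cC=\{f_1\ge0,\dots,f_F\ge0\}$ with linear forms of norm $1$, and let $\bar v\in\cC$ be the mean of $\Gamma$ conditioned on $\cC$. Jensen's inequality gives
\[
e^{\|\bar v\|^2}\le\frac1{\Gamma(\cC)}\int_{\cC}e^{\langle\bar v,v\rangle}d\Gamma(v)\le\frac{e^{\|\bar v\|^2/2}}{\Gamma(\cC)},
\]
so $\|\bar v\|^2\le D\ln q$.

\emph{Case 1: $f_i(\bar v)>q^{-2}$ for all $i$.} Let $\cC^\circ$ be the part of $\cC$ where $f_i\ge q^{-4}\ell$ for all $i$. Its points are $0$-deep. On the translate $\cC+\bar v/q$ every $f_i$ is at least $q^{-3}$, so the translate lies in $\cC^\circ\cup\{\ell>q\}$. By Jensen's inequality again,
\[
\Gamma(\cC+\bar v/q)=\int_{\cC}e^{-\langle\bar v,v\rangle/q-\|\bar v\|^2/(2q^2)}d\Gamma(v)\ge\Gamma(\cC)\,e^{-2\|\bar v\|^2/q}.
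\]
Therefore
\[
\Gamma(\cC\setminus\cC^\circ)\le\frac{2D\ln q}{q}\,\Gamma(\cC)+e^{-q^2/2}\le q^{-2/3}\,\Gamma(\cC).
\]
Up to null sets, $\cC\setminus\cC^\circ$ is the disjoint union of the cones
\[
\cC_i=\{f_j\ge q^{-4}\ell\ \ (j<i),\quad 0\le f_i\le q^{-4}\ell,\quad f_j\ge0\ \ (j>i)\}\subseteq\cC .
\]
Each has $F+1$ inequalities, and a point that is deep in $\cC_i$ is deep in $\cC$. By induction and H\"older's inequality,
\[
\Gamma(\cB_D(\cC,\ell))\le q^{-\alpha(D-1)/2}\sum_i\Gamma(\cC_i)^{1-\alpha}
\le q^{-\alpha(D-1)/2}F^{\alpha}\big(q^{-2/3}\Gamma(\cC)\big)^{1-\alpha}.
\]
This suffices, since $F^\alpha q^{-2(1-\alpha)/3}\le q^{1/4-1/2}\le q^{-\alpha/2}$.

\emph{Case 2: $f(\bar v)\le q^{-2}$ for some $f=f_i$.} By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}, the function $t\mapsto\Gamma(\cC\cap\{f\ge t\})/\Gamma(\cC)$ is log-concave. It equals $1$ at $0$, and it is at most $1/2$ at $2q^{-2}$ by Markov's inequality. Hence it is at most $2^{-q/2}$ at $1/q$.

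Let $G$ be the linear map that fixes $\ker f$ pointwise and stretches its normal by the factor $q$. Then $\Gamma(G\cC)\le q\,\Gamma(\cC)$. On the slab $\{0\le f\le1/q\}$, the map $G$ lowers the Gaussian density by a factor of at most $e^{1/2}$. So $\Gamma(E)\le(2/q)\Gamma(GE)$ for every measurable subset $E$ of the slab.

The form $\ell\circ G^{-1}$ has norm at most $1$. If $Gv$ is $(D-1)$-deep for $(G\cC,\ell\circ G^{-1})$, then $v$ is $D$-deep for $(\cC,\ell)$: add the normal to $W$, so that $Gh=h$ for all $h\perp W$. By induction,
\[
\Gamma(\cB_D(\cC,\ell))\le2^{-q/2}\Gamma(\cC)+\frac2q\,q^{-\alpha(D-1)/2}\big(q\Gamma(\cC)\big)^{1-\alpha}
\le q^{-\alpha D/2}\Gamma(\cC)^{1-\alpha}
\]
for large $q$.
\end{proof}

\begin{corollary}\label{poly}
For each constant $a\ge1$ there is a constant $D$ with the following property. Let $\cP$ be a polyhedron defined by at most $n^a$ inequalities in dimension $r\le n^a$. Let $w$ be Gaussian with identity covariance and any mean. With probability at least $1-n^{-a}$, either $w\notin\cP$, or there is a subspace $W$ with $\dim W\le D$ such that $w+h\in\cP$ for all $h\perp W$ with $\|h\|\le n^{-\gamma}$.
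\end{corollary}

\begin{proof}
We may assume that $r\ge1$ and, after a translation, that the mean is zero. Let $E\subseteq\cP$ be the exceptional set. If $\cP=\{w:\langle a_i,w\rangle\le b_i\}$, put
\[
\cC=\{(t,v):t\ge0,\ \langle a_i,v\rangle\le b_it\},\quad \ell(t,v)=t,\quad q=n^{\gamma/4},\quad A=4(a+1)/\gamma .
\]
If $t>0$ and $(t,v)$ is $D$-deep, then the perturbations $(0,th)$ show that $v/t\notin E$. For standard Gaussian $v$ and fixed $t\in[1-\frac1{2r},1]$, the density of $v/t$ is at least $t^r\ge1/2$ times the standard one. Integrating over these $t$ gives $\Gamma(\cB_D(\cC,\ell))\ge\Gamma(E)/(17r)$. By Lemma~\ref{cone}, $\Gamma(E)\le17n^aq^{-\alpha D/2}$, which is at most $n^{-a}$ for a large constant $D$.
\end{proof}

We now collect everything that will be used about a responsor.

\begin{lemma}\label{regular}
There is a constant $D$ such that the following holds for every constant $K$ and every fixed nonempty family $\mathcal F\subseteq\cS$. Let $y=\mu+\sigma z$ satisfy (\ref{model}) and (\ref{assume}). Divide both $y$ and $\sigma$ by $\|y\|$, and put $\nu=\min\{1,(B+\ln n)\sigma\}$. With probability $1-O(n^{-k})$:
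\begin{itemize}
\item[\rm(P1)] $\nu\ge n^{-c}$, and $Q_Z\le Q^*+\nu^2$ for every set $Z$ of at most $K+k$ predictors.
\item[\rm(P2)] $|Q_T-Q_S|\ge14\zeta\|P_T-P_S\|_F$ for all $S,T\in\cS$.
\item[\rm(P3)] If $T$ is the best subset in $\mathcal F$, there is a subspace $W$ with $\dim W\le D$ such that $Q_S(y+h)\le Q_T(y)$ for all $S\in\mathcal F$ and all $h\perp W$ with $\|h\|\le n^{-\gamma}\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
We argue in the units $\sigma=1$ and rescale afterwards. Let $S^0$ attain the minimum in (\ref{assume}). Except with probability smaller than any inverse power of $n$, we have $\|y\|\le2n^c$ and $\|P_{Z\cup S^0}z\|\le\ln n$ for all $Z$ as in (P1). Then
\[
Q_Z\le Q_{S^0}+\|(P_{Z\cup S^0}-P_{S^0})y\|^2\le Q^*+(B+\ln n)^2 .
\]
This gives (P1), since also $Q_Z\le1$ after rescaling.

For $S\ne T$, let $\lambda$ be an eigenvalue of $P_T-P_S$ of largest absolute value, so that $|\lambda|\ge\|P_T-P_S\|_F/\sqrt{2k}$. We can write $Q_T-Q_S=\lambda(t^2-t')$, where $t$ is Gaussian with variance $1$ and $t'$ is independent of $t$. The set $\{t:|t^2-t'|\le x\}$ has length at most $2\sqrt{2x}$. Hence, with probability $1-O(n^{-k})$, all pairs satisfy
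\begin{equation}\label{gap}
|Q_T-Q_S|\ge n^{-6k}|\lambda| .
\end{equation}
Dividing by $\|y\|^2\le4n^{2c}$ gives (P2). Moreover, moving $y$ by at most $\zeta$ changes $Q_T-Q_S$ by at most $5n^c\zeta|\lambda|$. By (\ref{gap}), such a move does not change the best subset in $\mathcal F$.

For (P3), fix $T\in\mathcal F$ and condition on $u=P_Ty$. Then $w=y-u$ is Gaussian with identity covariance on $V_T^\perp$. For $v\in V_T^\perp$, the constraint
\begin{equation}\label{cyl}
\|P_S(u+v)\|\le\|u\|
\end{equation}
is convex. It depends only on the projection of $v$ onto $U_S=\Pi_TV_S$, a space of dimension at most $k$. Take a cubic grid of spacing $\zeta/k$ in $U_S$, and form the convex hull of the grid points of norm at most $3n^c$ that satisfy (\ref{cyl}). Let $\cP$ be the set of $v\in V_T^\perp$ that project into this hull for every $S\in\mathcal F$.

The polyhedron $\cP$ is determined by $T$ and $u$, and it is defined by $n^{O(1)}$ inequalities. All its points satisfy (\ref{cyl}) for all $S\in\mathcal F$. Suppose that $T$ is best in $\mathcal F$ and the preceding events hold. Then every corner of the grid cube containing the projection of $w$ satisfies (\ref{cyl}), so $w\in\cP$. Apply Corollary~\ref{poly} with a sufficiently large $a\ge2k$, and add $V_T$ to the resulting subspace. A union bound over $T$ proves (P3).
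\end{proof}

\sect{3. \quad SHARED SUBSET SELECTION IN SPARSE REGRESSION}

From now on $\|y\|=1$; for a constant responsor every subset is best. With $D$ from Lemma~\ref{regular}, put
\[
s=\lceil n^\gamma\rceil,\qquad L=\lceil k/\gamma\rceil,\qquad K=2k+L(D+1)k,\qquad \kappa_i=18^{-i}B^{-2}n^{-3\gamma}.
\]
Order $\cS$ uniformly at random, once for all responsors. For $0\le i\le L$, let $\cS_i$ consist of the first $\min\{N,s^i\}$ subsets, so that $|\cS_0|=1$ and $\cS_L=\cS$. Build a binary tree of depth at most $\lceil\log_2N\rceil$ whose leaves are the members of $\cS_i$.

\subsect{3.1 Method}

We give each subset a weight that is large if the subset beats a current candidate $T$, and negligible if it clearly loses. Each subset is measured on its own scale, which is computed from the regression of $y$ on a small conditioning set $J$.

A \emph{filter} is specified by a tuple $(T,J,\Lambda,\tau,i)$ and a point $\tilde u$. Here $T\in\cS$, $J\supseteq T$, $|J|\le K$, $\Lambda\in[n^{-c},2]$ is a power of two, $\tau\in\{0,\Lambda^2/8\}$, and $1\le i\le L$. The point $\tilde u$ is obtained by rounding $u=P_Jy$ to a fixed cubic grid of spacing $\zeta/K$ in $V_J$, so $\|u-\tilde u\|\le\zeta$. As $K$ is constant and $\|u\|\le1$, \emph{there are only $n^{O(1)}$ filters, however many responsors there are.}

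Let $\Ch_p$ be the Chebyshev polynomial of the least degree $p\ge1$ with $\Ch_p(1+\kappa_L)^2\ge2N$. Since $\Ch_p(1+x)\ge\frac12(1+\sqrt{2x})^p$ for $x\ge0$, we have $p=O(Bn^{2\gamma})$. Define
\begin{align*}
g_S(v)&=Q_T(v)-Q_S(v),\qquad g_S=g_S(y),\\
\Delta_S(v)&=|g_S(v)|+2\Lambda\|\Pi_JP_Sv\|+2\Lambda^2\|\Pi_JP_S\|_F^2,\\
b_S&=\Delta_S(\tilde u)+7\zeta\|P_T-P_S\|_F .
\end{align*}
The scale $b_S$ depends only on the filter, and it is positive for $S\ne T$. The weights are $\phi_T=0$ and
\begin{equation}\label{weight}
\phi_S=\frac1{2N}\,\Ch_p\Big(1+2\kappa_i-\frac{g_S+\tau}{b_S+\tau}\Big)^2\qquad(S\ne T).
\end{equation}
If the ratio in (\ref{weight}) is at most $\kappa_i$, then $\phi_S\ge1$. If it lies in $[2\kappa_i,1]$, then $\phi_S\le1/(2N)$. In particular, on every input,
\begin{equation}\label{safe}
\phi_S\ge0,\qquad\text{and}\qquad \phi_S\ge1\ \text{ whenever }S\ne T\text{ and }Q_S\ge Q_T+\tau .
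\end{equation}

To describe the small weights, put
\[
e_S=\Lambda\|\Pi_JP_Sy\|+\Lambda^2\|\Pi_JP_S\|_F^2,
\]
and say that $S$ is \emph{$\kappa$-settled} by $(T,J)$ if $g_S\ge\kappa e_S$. For fixed $\Lambda$, a settled subset stays settled when $J$ grows or $T$ improves. The subset $T$ itself is always settled.

\begin{lemma}\label{filter}
Suppose that {\rm(P2)} holds and that
\begin{equation}\label{cond}
Q_{J\cup S}-Q_J\le\Lambda^2\qquad\text{for all }S\in\cS .
\end{equation}
\begin{itemize}
\item[\rm(a)] Let $\tau=0$. If $S$ is not $\kappa_i$-settled, then $\phi_S\ge1$. If $S$ is $\kappa_{i-1}$-settled, then $\phi_S\le1/(2N)$.
\item[\rm(b)] Let $\tau=\Lambda^2/8$ and $J=T$. If $g_S\ge-\tau/2$, then $\phi_S\le1/(2N)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $S\ne T$. Write $w=y-u$, $\delta=\|\Pi_JP_S\|_F$ and $t=\|\Pi_JP_Su\|$. For $v\in V_S$, the vector $\Pi_Jv$ lies in $V_{J\cup S}\cap V_J^\perp$. So (\ref{cond}) gives $|\langle v,w\rangle|=|\langle\Pi_Jv,y\rangle|\le\Lambda\|\Pi_Jv\|$. It follows that $|\langle P_Su,w\rangle|\le\Lambda t$ and $\|P_Sw\|\le\Lambda\delta$. Since $P_Tw=0$,
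\begin{equation}\label{two}
|g_S-g_S(u)|\le2\Lambda t+\Lambda^2\delta^2,\qquad \big|\,\|\Pi_JP_Sy\|-t\,\big|\le\Lambda\delta^2 .
\end{equation}
These inequalities imply $\max\{|g_S|,e_S\}\le\Delta_S(u)\le|g_S|+7e_S$. Also $\Pi_JP_S=\Pi_J(P_S-P_T)$ and $\Lambda\le2$, so $|\Delta_S(u)-\Delta_S(\tilde u)|\le(3+4)\zeta\|P_T-P_S\|_F$. With (P2) we obtain
\begin{equation}\label{scale}
\max\{|g_S|,e_S\}\le b_S\le2|g_S|+7e_S .
\end{equation}
If $g_S<\kappa_ie_S$, then $g_S/b_S<\kappa_i$. If $g_S\ge\kappa_{i-1}e_S$, then $1\ge g_S/b_S\ge\kappa_{i-1}/9=2\kappa_i$. This proves (a).

In (b) we have $u\in V_T$, so $t^2\le\|u-P_Su\|^2=g_S(u)$. By (\ref{two}) and $\delta^2\le k$, we get $t^2\le|g_S|+2\Lambda t+k\Lambda^2$. Hence $t^2$, $e_S$ and $b_S$ are all $O(|g_S|+\tau)$. On the other hand, $g_S\ge-\tau/2$ implies $g_S+\tau\ge(|g_S|+\tau)/3$. So the ratio in (\ref{weight}) is at least a positive constant, which exceeds $2\kappa_i$ for large $n$. It is at most $1$ by (\ref{scale}).
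\end{proof}

\subsect{3.2 Algorithm}

A \emph{request} asks for the sum of the weights below one node of one tree, for one filter. We use requests in two ways.
\begin{itemize}
\item \emph{Listing} starts at the root and visits the children of every node whose sum is at least $1$. As the weights are nonnegative, it finds all leaves of weight at least $1$.
\item \emph{Descent} starts at the root and always moves to a child with the largest sum. If the sum at the root is at least $1$, it ends at a leaf of weight greater than $1/(2N)$.
\end{itemize}

Algorithm~\ref{a1} solves the problem on $\cS_0,\cS_1,\dots,\cS_L$ in turn. It enlarges $J$ so as to settle the near ties that it meets. It needs a subset $T^\circ$ that already explains most of the signal, and a value of $\Lambda$ close to $\nu$. Algorithm~\ref{a2} supplies both. We write $v_{S,1},v_{S,2},\dots$ for a fixed orthonormal basis of $V_S$.

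\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Correlation coefficients of $y$; a subset $T^\circ\in\cS$; a value $\Lambda$}
\KwOut{A best subset for $y$, or failure}
$T\gets$ the member of $\cS_0$;\quad $J\gets T\cup T^\circ$\;
\For{$i\gets1$ \KwTo $L$}{
List $\mathcal L=\{S\in\cS_i:\phi_S\ge1\}$ with the filter $(T,J,\Lambda,0,i)$; fail as soon as this takes more than $1+2s^2\lceil\log_2N\rceil$ requests\;
$T\gets$ a best subset in $\mathcal L\cup\{T\}$\;
For each $S\in\mathcal L$ with $g_S=Q_T-Q_S>0$, form the vectors $\Lambda P_Sy/g_S$ and $\Lambda v_{S,j}/\sqrt{g_S}$ for all $j$\;
Choose $D$ of these vectors (all, if there are fewer), each time taking one farthest from the span of those already chosen\;
Add to $J$ the subset $T$ and the subsets that supplied the chosen vectors\;
}
\Return{$T$}
\caption{Selection at a given scale}\label{a1}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
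\KwIn{Correlation coefficients of $y$}
\KwOut{A best subset for $y$}
$T^\circ\gets$ any member of $\cS$\;
\For{$\Lambda=2,1,\frac12,\dots$ as long as $\Lambda\ge n^{-c}$}{
Run Algorithm~\ref{a1} with $T^\circ$ and $\Lambda$; if it does not fail, \Return{its output}\;
\For{$j\gets1$ \KwTo $8$}{
Find $S$ by descent in $\cS_L$ with the filter $(T^\circ,T^\circ,\Lambda,\Lambda^2/8,1)$\;
\lIf{$Q_S>Q_{T^\circ}$}{$T^\circ\gets S$}
}
}
\Return{the result of exhaustive search}
\caption{Selection for one responsor}\label{a2}
\end{algorithm}

Each round of Algorithm~\ref{a1} adds at most $(D+1)k$ predictors to $J$, so $|J|\le K$ throughout.

\begin{lemma}\label{exact}
Algorithm~\ref{a2} returns a best subset on every input.
\end{lemma}

\begin{proof}
By (\ref{safe}), the list in round $i$ of Algorithm~\ref{a1} contains every member of $\cS_i$ that is better than $T$. So after round $i$ the subset $T$ is best in $\cS_i$, and after round $L$ it is best in $\cS$. The only other output comes from exhaustive search.
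\end{proof}

\sect{4. \quad TIME COMPLEXITY ANALYSIS}

We first show that exhaustive search is rarely reached, and then that requests are cheap when many responsors are processed together.

\subsect{4.1 The Search for One Responsor}

The following property of column pivoting is standard; compare \cite{BG,Bin}.

\begin{lemma}\label{greedy}
Suppose that finitely many vectors all lie within distance $H$ of a subspace $W$ with $\dim W\le D$. After $D$ of them are chosen as in Algorithm~\ref{a1}, all lie within $(D+1)^{3/2}2^DH$ of the span of the chosen ones.
\end{lemma}

\begin{proof}
Let $\delta$ be the largest remaining distance, and assume $\delta>0$. Make one more choice, and let $X$ have the $D+1$ chosen vectors as columns. Gram--Schmidt orthogonalization gives $X=O\,{\rm diag}(\delta_1,\dots,\delta_{D+1})\,U$, where $O$ has orthonormal columns and $U$ is unit upper triangular. The choice rule gives $\delta_j\ge\delta$ and $|U_{jl}|\le1$. Back substitution yields $\|U^{-1}\|\le(D+1)2^D$, so $\|X\beta\|\ge\delta/((D+1)2^D)$ for every unit vector $\beta$. Some unit $\beta$ has $X\beta\perp W$, and for it $\|X\beta\|\le\sqrt{D+1}\,H$.
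\end{proof}

\begin{lemma}\label{rare}
Under (\ref{model}) and (\ref{assume}), Algorithm~\ref{a2} reaches exhaustive search with probability $O(n^{-k})$.
\end{lemma}

\begin{proof}
The order of $\cS$ is independent of $y$. By Lemma~\ref{regular}, we may assume (P1), (P2), and (P3) for each family $\cS_i$.

For fixed $y$ and $(T,J,\Lambda,i)$, the set of subsets that are not $\kappa_{i-1}$-settled does not depend on the order. Given $\cS_i$, the family $\cS_{i-1}$ is a uniformly random part of it of relative size at least $1/s$. It misses a given set of more than $s^2$ members with probability at most $(1-1/s)^{s^2}\le e^{-s}$. By a union bound over the $n^{O(1)}$ tuples, we may also assume:
\begin{itemize}
\item[(P4)] If $(T,J)$ makes every member of $\cS_{i-1}$ $\kappa_{i-1}$-settled, then it does so for all but at most $s^2$ members of $\cS_i$.
\end{itemize}

\emph{Reaching the noise level.} Suppose that
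\begin{equation}\label{inv}
\Lambda\ge2\nu\qquad\text{and}\qquad Q^*-Q_{T^\circ}\le\Lambda^2/2,
\end{equation}
as is true initially. For $J\supseteq T^\circ$ with $|J|\le K$, property (P1) gives
\[
Q_{J\cup S}-Q_J\le Q^*+\nu^2-Q_{T^\circ}\le\Lambda^2 .
\]
So (\ref{cond}) holds for every filter used at this value of $\Lambda$.

As long as $Q^*-Q_{T^\circ}\ge\Lambda^2/8$, the root sum in a descent is at least $1$ by (\ref{safe}). By Lemma~\ref{filter}(b), the descent then raises $Q_{T^\circ}$ by more than $\Lambda^2/16$. After eight descents we therefore have $Q^*-Q_{T^\circ}\le(\Lambda/2)^2/2$. Hence, unless it returns earlier, Algorithm~\ref{a2} calls Algorithm~\ref{a1} with (\ref{inv}) and $\Lambda<4\nu$. This value of $\Lambda$ is in range because $\nu\ge n^{-c}$.

\emph{This call does not fail.} We prove by induction that round $i$ is completed and leaves every member of $\cS_i$ $\kappa_i$-settled. This is clear for $i=0$.

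In round $i$, by Lemma~\ref{filter}(a), every node with sum at least $1$ lies above a subset that is not $\kappa_{i-1}$-settled. By (P4) there are at most $s^2$ such subsets in $\cS_i$, so the listing stays within its limit. By Lemma~\ref{filter}(a) again, the members of $\cS_i\setminus\mathcal L$ are $\kappa_i$-settled. They remain so after $T$ and $J$ are updated.

It remains to treat $S\in\mathcal L$ other than the new $T$. By (P2), $g_S>0$. Let $W$ be given by (P3) for $\cS_i$. Applying (P3) to $h$ and $-h$, we get
\[
2|\langle P_Sy,h\rangle|+\|P_Sh\|^2\le g_S\qquad(h\perp W,\ \|h\|\le n^{-\gamma}\sigma).
\]
Maximizing each term over $h$ shows that all vectors formed in this round are within
\[
\Lambda n^\gamma/\sigma\le H:=4(B+\ln n)n^\gamma
\]
of $W$. The chosen vectors lie in $V_J$ for the new $J$. By Lemma~\ref{greedy}, all the vectors are within $O(H)$ of $V_J$. Thus
\[
\frac{e_S}{g_S}=\Big\|\Pi_J\frac{\Lambda P_Sy}{g_S}\Big\|+\sum_j\Big\|\Pi_J\frac{\Lambda v_{S,j}}{\sqrt{g_S}}\Big\|^2=O(H^2)\le B^2n^{3\gamma}=\frac1{\kappa_0},
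\]
and $S$ is $\kappa_i$-settled. This completes the induction.
\end{proof}

\subsect{4.2 Sharing the Requests among Responsors}

We use one result on matrix multiplication, due to Lotti and Romani \cite{LR}: \emph{for every $\eta>0$ there is an integer $r$ such that an $M\times M$ matrix and an $M\times M^r$ matrix can be multiplied in $O(M^{r+1+\eta})$ arithmetic operations.} So a fixed matrix can be applied to $M^r$ vectors at a cost of $O(M^{1+\eta})$ each.

\begin{proof}[Proof of Theorem~\ref{main}]
We run Algorithm~\ref{a2} for every responsor. The outputs are correct by Lemma~\ref{exact}.

Fix a filter and a tree node, and put $\theta=Q_T$. By (\ref{quad}) and (\ref{weight}), $\phi_S$ is a polynomial in $\theta$ and the $k$ numbers $\rho_a$, $a\in S$. Its coefficients depend only on the predictors and the filter. Its degree is at most $2p$ in $\theta$ and at most $4p$ in each $\rho_a$. Let $\xi$ be the vector of all monomials with these degree bounds that involve at most $\bar k$ of the variables $\rho_1,\dots,\rho_n$. Its length is
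\[
M\le(2p+1)(4pn+1)^{\bar k}=O\big(B^{\bar k+1}n^{\bar k+(2\bar k+2)\gamma}\big).
\]
Every monomial of $\phi_S$ is a product of two entries of $\xi$. Hence the answer to the request is
\begin{equation}
\sum_{S\text{ below the node}}\phi_S=\xi^T\Phi\,\xi ,
\end{equation}
where the $M\times M$ matrix $\Phi$ depends only on the predictors, the filter and the node. There are $n^{O(1)}$ such matrices. Since $B\le n$ and $d\le n^c$, all of them can be built in advance in $n^{O(1)}$ operations.

A run of Algorithm~\ref{a2} makes $O(s^2\log^2n)=O(n^{3\gamma})$ requests. We advance all $m$ runs together. In each step, every unfinished run submits its next request and its vector $\xi$, which takes $O(M)$ operations to form. We group the requests by matrix and cut each group into batches of $M^r$ vectors, padding the last batch with zeros. Choose the constant $\eta$ so that $M^\eta\le n^\gamma$. A step then costs $O(mMn^\gamma)$, plus $n^{O(1)}$ for the padded batches. All steps together cost
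\[
n^{O(1)}+O(mMn^{4\gamma})=n^{O(1)}+O\big(mB^{\bar k+1}n^{\bar k+\varepsilon}\big).
\]

The correlation coefficients are obtained by applying one $n\times d$ matrix to the $m$ normalized responsors. The same batching, with $\eta$ small enough, does this in $n^{O(1)}+O(m(n+d)n^\gamma)$ operations.

Every other vector in Algorithms~\ref{a1} and~\ref{a2} is a combination of $O(1)$ predictors and is stored by its coefficients. Inner products of such vectors cost $O(1)$ from the correlation matrix, and rounding to $\tilde u$ costs $O(\log n)$ comparisons. This work is dominated by that of the requests.

Finally, an exhaustive search costs $O(n^k)$ by (\ref{quad}). By Lemma~\ref{rare} and linearity of expectation, all exhaustive searches have expected total cost $O(m)$.
\end{proof}

Table~\ref{t1} compares the costs. For $k=2$, the cost per responsor is within a factor $n^\varepsilon$ of the cost of reading it and writing down its $n$ correlation coefficients.

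\begin{table}[ht]
\centering
\caption{Cost per responsor for fixed $k$, apart from work that does not grow with $m$. The last row is an expectation under (\ref{model}) and (\ref{assume}) with $B=1$.}\label{t1}
\smallskip
\begin{tabular}{lll}
\hline
Method & Output & Cost\\
\hline
Hat matrix & best subset & $O(n^kd)$\\
Conditional uncorrelation \cite{Wang} & best subset & $O(nd+n^k)$\\
Nearest neighbor search \cite{HIM} & approximate & $n^{k-1}(d\log n)^{O(1)}$\\
Theorem~\ref{main} & best subset & $O((d+n^{\lceil k/2\rceil})n^\varepsilon)$\\
\hline
\end{tabular}
\end{table}

\subsect{4.3 Discussion}

The size of the model is often selected together with its members. The same method covers this case.

\begin{corollary}
Within the bound of Theorem~\ref{main}, one can find for every responsor a best subset of each size $1,\dots,k$. Hence one can find the exact minimizers of $C_p$, AIC and BIC among the models with at most $k$ predictors.
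\end{corollary}

\begin{proof}
Give the subsets of each size their own random order, trees and filters. The proofs of (P2), (P3) and (P4) apply to each size unchanged. In Algorithm~\ref{a2}, call Algorithm~\ref{a1} once for each size, with the same $k$-subset $T^\circ$, and stop when all calls succeed. Condition (\ref{cond}) still follows from (P1) and (\ref{inv}), so the proofs of Lemma~\ref{rare} and Theorem~\ref{main} go through. For a given size, each criterion is increasing in the residual.
\end{proof}

The case $\mu_j=0$ is included in Theorem~\ref{main}. It arises when the largest spurious multiple correlation is simulated for a fixed design \cite{FSZ}. The means also need not be sparse. If $\|\mu_j\|^2=O(d\sigma_j^2)$, we may take $B=O(\sqrt d)$, so for $d=n^{o(1)}$ the exponent $\lceil k/2\rceil+\varepsilon$ holds for all such means.

The result has limits. The constant $C$ is very large and the matrix multiplication is asymptotic, so we make no claim of practical speed. We count exact real operations and do not study rounding errors. The output is always exact, but the time bound uses the noise, and an adversarial responsor may force exhaustive search. We do not know whether the same cost is possible for all real responsors, or whether the exponent $\lceil k/2\rceil$ can be lowered.

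\sect{5. \quad CONCLUSION}

Non-approximate subset selection does not have to compare every responsor with every subset. Under Gaussian noise, the best subset is stable outside a bounded number of directions, whatever the predictors are. Conditioning on a bounded number of predictors therefore separates it from all its competitors by a margin that polynomials of small degree can detect. These polynomials come from one collection of polynomial size, so many responsors can evaluate them together. For sparse linear models, the expected cost per responsor falls from order $n^k$ to $O((d+n^{\lceil k/2\rceil})n^\varepsilon)$, and every returned subset is exactly optimal.

\end{document}
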